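# Symmetry-Aware GFlowNets Need Linear Weisfeiler–Leman Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Flow Network (GFlowNet) that builds graphs undersamples each graph by the order of its automorphism group. Kim, Lee and Oh (2025) showed that multiplying the reward by this order removes the bias, provided the policy can drive the corrected loss to zero. We prove that a graph neural network (GNN) policy cannot. On graphs with at most $n$ nodes, every fully supported policy bounded by the $k$-dimensional Weisfeiler–Leman test ($k$-WL) gives two $k$-WL-equivalent graphs probabilities that differ by a factor $\exp(\Omega(\sqrt{n/k}))$. Consequently, exact sampling requires $k=\Theta(n)$ for **every** positive reward that is computed by message passing or is bounded between two positive constants. This holds for every backward policy. For the constant reward, $k=4$ suffices without the correction, so the correction itself causes the jump. We also give, for each fixed $k$, an efficiently samplable target at total variation distance $1-2^{-\Omega(n)}$ from every $k$-WL policy, even one with a sufficiently small linear number of memory bits.

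## 1. Introduction

GFlowNets are trained to sample objects with probability proportional to a reward (Bengio et al., 2021). In molecule design, the object is a graph and it grows by one node or edge at a time. A GNN reads the partial graph and chooses between extending it and stopping.

Graph symmetries interfere with this goal. Kim et al. (2025) proved that the usual objective targets $R(G)/|\mathrm{Aut}(G)|$ instead of the reward $R(G)$, and that scaling the reward repairs the objective. They also noted a remaining source of error: the network may be too weak to represent the optimal policy. In their small synthetic environments, shortest-path features dealt with this problem.

There are good reasons to hope that a similar remedy works in general. A generator never has to classify a given graph. It can choose its own order of construction, and a learned backward policy can steer it away from states that it finds confusing. Moreover, the reward is often constant or is itself the output of a GNN. It then asks for no distinction that a GNN cannot make.

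In this paper, we show that no such remedy exists within the Weisfeiler–Leman hierarchy below linear order. The difficulty is the reverse of the familiar one. A GNN policy is forced to give very *different* probabilities to some graphs that it cannot tell apart. An asymmetric graph can be reached from many non-isomorphic partial graphs that look alike to the network, while a symmetric graph is reached from few. We construct graphs for which this imbalance is large in every order of construction. Our contributions are as follows:

- We prove that every $k$-WL policy has bias $\exp(\Omega(\sqrt{n/k}))$ for every positive reward that is $k$-WL-invariant or bounded between positive constants. For graphs of maximum degree four, we prove bias $\Omega(\sqrt{n/k})$.
- We determine the order needed for exact sampling up to a constant factor. For the constant reward it is at most $4$ before the symmetry correction and $\Theta(n)$ after it.
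- For general rewards, we prove a total variation lower bound that is exponentially close to one and is robust to latent variables and recurrent memory.

## 2. Related Work

**Autoregressive graph generation.** Many generators act on a sequence of partial graphs (You et al., 2018). The order of construction can be treated as a latent variable and learned (Chen et al., 2021). Our bounds concern the output distribution, so they do not depend on how the order is chosen or the policy is trained.

**Expressive power of GNNs.** Message passing is bounded by 1-WL, and higher-order networks by higher levels of the hierarchy (Xu et al., 2019; Morris et al., 2019; Grohe, 2021). Cai et al. (1992) proved that linear order is needed to distinguish all graphs. We use their graphs as building blocks. Their theorem does not by itself limit a generator, whose output probabilities need not be WL-invariant. Random node features leave the hierarchy (Abboud et al., 2021) and are outside our model.

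**GFlowNets.** Trajectory balance (Malkin et al., 2022) guarantees correct sampling at zero loss. Ma et al. (2024) drew attention to equivalent actions, and Kim et al. (2025) derived the exact correction and a corresponding likelihood formula.

The closest earlier result is due to Silva et al. (2025). They exhibit edge-adding environments in which a 1-WL policy must give two actions equal probability, so that certain non-uniform rewards cannot be learned. Da Silva et al. (2026) show that policies that use the history of a trajectory are strictly more expressive in such environments. These examples use a particular reward and can be resolved by a stronger network of constant order. Our main theorem allows every route to every connected graph, covers all orders up to $\Omega(n)$, and applies to whole classes of rewards, including the constant one.

## 3. Preliminaries

### 3.1. Graph Theory

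Graphs are finite and simple. We write $\mathcal G_n$ for the connected graphs with at most $n$ nodes and $\mathrm{Aut}(G)$ for the automorphism group. A *bridge* is an edge that lies on no cycle.

**Definition 3.1 (WL equivalence).** Let $k\ge1$, and let $\bar u,\bar v$ be tuples of the same length, at most two, in graphs $G,H$. We write $(G,\bar u)\equiv_k(H,\bar v)$ if they satisfy the same formulas of first-order logic with counting quantifiers and $k+1$ variables.

For empty tuples, this is indistinguishability by $k$-WL, where 1-WL is color refinement (Cai et al., 1992). It is also characterized by the bijective game with $k+1$ pairs of pebbles, started on $\bar u,\bar v$ (Hella, 1996). In each round, Spoiler lifts a pair, Duplicator names a bijection between the node sets, and Spoiler places the pair on a node and its image. The tuples are equivalent exactly when Duplicator can always keep the pebbled nodes in partial isomorphism.

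### 3.2. Generative Flow Networks

Generation starts from a single node. The action $\texttt{AddNode}(G,u)$ attaches a new node to $u$ and is available below $n$ nodes. The action $\texttt{AddEdge}(G,u,v)$ joins two non-adjacent nodes. The action $\texttt{Stop}(G)$ is always available and outputs $G$. States are isomorphism classes.

For a permutation-equivariant policy $p$, let $\bar p(G)$ be the probability of visiting the class of $G$. The probability of outputting it is
$$P(G)=\bar p(G)\,p(\texttt{Stop}\mid G).$$

A *chain* of $G$ is a sequence of connected subgraphs of $G$ that starts at a single node, ends at $G$, and grows by one action at each step. Its weight $\pi(\tau)$ is the product of the probabilities of these actions. The likelihood formula of Kim et al. (2025) takes the form
$$\nu(G):=|\mathrm{Aut}(G)|\,\bar p(G)=\sum_{\text{chains }\tau\text{ of }G}\pi(\tau).\tag{1}$$
Indeed, a chain is the same thing as a run of the process together with an isomorphism from its last graph to $G$.

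A backward policy gives a distribution $q(\cdot\mid G)$ on the chains of $G$. The corrected trajectory balance loss is
$$\mathcal L_{\rm TB}(\tau)=\left(\log\frac{Z\,\pi(\tau)\,p(\texttt{Stop}\mid G)}{|\mathrm{Aut}(G)|\,R(G)\,q(\tau\mid G)}\right)^2 .$$
We read it as zero if the numerator and denominator both vanish, and as infinite if exactly one does.

## 4. The Realizability Problem

### 4.1. Problem Definition

**Definition 4.1 ($k$-WL policy).** A policy is a *$k$-WL policy* if the probability of an action depends only on its type and on the $\equiv_k$-class of $(G,\bar u)$. Here $\bar u$ lists the existing nodes on which it acts.

There is no restriction on depth, width or computation. A message-passing network that scores actions from node embeddings and a global readout has $k=1$. Adding shortest-path lengths, clustering coefficients and random-walk encodings, as Kim et al. (2025) do, gives $k=2$. Running a $k$-WL network on each possible successor gives order at most $k+2$.

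**Definition 4.2 (Bias and spread).** For a positive reward $R$ and a positive isomorphism-invariant function $f$ on $\mathcal G_n$, define
$$\mathrm{Bias}(p,R)=\max_{G,H}\frac{P(G)/R(G)}{P(H)/R(H)},\qquad K_k(f)=\max_{G\equiv_kH}\frac{f(G)}{f(H)}.$$
The bias is infinite if $P$ vanishes somewhere.

Sampling is exact precisely when the bias is one. A reward computed by a $k$-WL network has spread $K_k(R)=1$. Any reward with values in $[r_0,r_1]$ has spread at most $r_1/r_0$. When $P$ is positive, evaluating the bias on a pair that attains $K_k(P)$ gives
$$\mathrm{Bias}(p,R)\ge K_k(P)/K_k(R).\tag{2}$$
We therefore bound $K_k(P)$, a quantity that does not involve the reward.

### 4.2. Properties of WL Policies

We start with two graphs that the policy cannot tell apart. All proofs are in Appendix A.

**Lemma 4.3 (Pieces; after Cai et al., 1992).** For each $k$ there are non-isomorphic connected rooted graphs $X,Y$ with the following properties. They have the same number $s=O(k)$ of nodes, the same number of edges, and maximum degree four. Each root has degree one, and every other node lies on a cycle. Finally, $X\equiv_kY$ even when the roots carry a distinguishing label.

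A *piece* of a graph is a copy of $X$ or $Y$ that is joined to the rest of the graph only through its root.

**Lemma 4.4 (Swapping).** Let $H'$ arise from $H$ by exchanging $X$ and $Y$ in some pairwise disjoint pieces. If $\bar u$ contains no non-root node of these pieces, then $(H,\bar u)\equiv_k(H',\bar u)$.

Now let $G$ have a family of pairwise disjoint pieces, all copies of $X$. A piece is *intact* in a subgraph $H$ if $H$ contains all its edges. For a set $w$ of intact pieces, let $H_w$ be $H$ with these pieces replaced by $Y$.

An *ending* is a final segment of a chain of $G$. A *cut* is a set of endings that contains exactly one final segment of every chain. The next lemma is our main tool.

**Lemma 4.5 (Counting indistinguishable ancestors).** Let $W$ be a family of $r$-element sets of pieces of $G\in\mathcal G_n$. Let $W(H)$ consist of the members of $W$ whose pieces are all intact in $H$. Put $\rho=(|\mathrm{Aut}(Y)|/|\mathrm{Aut}(X)|)^r$. Suppose that:

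1. The graphs $G_w$, $w\in W$, are all isomorphic, and $\sum_{w\in W}|\mathrm{Aut}(G_w)|=\rho\,|\mathrm{Aut}(G)|$.
2. There is a cut with the following property. For the first graph $H$ of each of its endings, $\mathrm{Aut}(H)$ permutes the intact pieces, root to root, preserves $W(H)$, and has at least $L$ orbits on $W(H)$.

Consider a $k$-WL policy whose $P$ is positive on the connected subgraphs of $G$ and of the $G_w$. Then two $k$-WL-equivalent graphs among these have probabilities differing by a factor of at least $\sqrt L$.

Each orbit supplies a separate way of reaching $G_w$, and the policy treats it exactly like a way of reaching $G$. A cut intercepts every chain, so the policy cannot avoid this by changing its order of construction.

## 5. Limits of Symmetry Correction

**Theorem 5.1 (Unavoidable bias).** There are absolute constants $c,C>0$ such that the following holds for all $k\ge1$ and $n\ge Ck$. Every $k$-WL policy with $P>0$ on $\mathcal G_n$ satisfies
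$$K_k(P)\ \ge\ \exp\!\big(c\sqrt{n/k}\big).$$

The proof places one piece on each pair of $m\approx\sqrt{n/s}$ hub nodes. In any construction there is a moment when the unfinished pieces involve about a third of the hubs. At that moment, a Hamilton cycle of $Y$-pieces can be placed among the finished pieces in $2^{\Omega(m)}$ inequivalent ways. The action of the symmetric group on pairs, which drives this count, is also the central obstruction in the isomorphism algorithm of Babai (2016).

**Corollary 5.2 (Loss floor and required order).** Let $n\ge Ck$, and let $R$ be a positive reward with $K_k(R)\le\exp(\frac c2\sqrt{n/k})$. Every $k$-WL policy has
$$\mathrm{Bias}(p,R)\ge\exp\!\big(\tfrac c2\sqrt{n/k}\big),\qquad \max_\tau\mathcal L_{\rm TB}(\tau)\ge\frac{c^2n}{16k},$$
for every backward policy and every $Z$. In particular, suppose that $R$ is 1-WL-invariant or takes values in a fixed interval $[r_0,r_1]$ with $r_0>0$. Then the least order of a policy that samples $R$ exactly is $\Theta(n)$.

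**Implication.** The corrected objective identifies the right distribution, but it has no zero among $k$-WL policies with $k=o(n)$. More training, more layers and a learned backward policy do not change this. The backward policy need not even be a GNN.

The hubs in Theorem 5.1 have large degree. Exact sampling remains impossible under the valence bound of carbon.

**Theorem 5.3 (Bounded degree).** Let $s=O(k)$ be as in Lemma 4.3, and let $m=\lfloor n/s\rfloor\ge4$. Suppose that a $k$-WL policy has $P>0$ on the graphs in $\mathcal G_n$ of maximum degree at most four. Then two $k$-WL-equivalent graphs of this kind have probabilities differing by a factor of at least $\sqrt{(m-1)/2}$.

The next result shows that the obstruction comes from the correction.

**Proposition 5.4 (The uncorrected target).** Let $R$ be a positive reward on $\mathcal G_n$ that depends only on the numbers of nodes and edges. For every $n$, some 4-WL policy has $P(G)\propto R(G)/|\mathrm{Aut}(G)|$.

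**Implication.** For the constant reward, the single factor $|\mathrm{Aut}(G)|$ raises the required order from at most four to $\Theta(n)$.

**Total variation and memory.** The preceding bounds concern worst-case ratios and Markov policies. For general rewards, both restrictions can be removed. A *$k$-WL policy with $b$ bits of memory* carries a register $z\in\{0,1\}^b$ with an arbitrary initial distribution. At each step it chooses an action and a new value $z'$. The probability of this choice may depend on $z$, on $z'$, and on the data in Definition 4.1. This covers mixtures of $2^b$ policies and global recurrent states of $b$ bits.

**Theorem 5.5 (Total variation).** For each $k$ there is $c_k>0$ such that, for all large $n$, there is a reward $R_n:\mathcal G_n\to\{0,1\}$ with the following properties.

1. It is supported on graphs of maximum degree at most four. For fixed $k$, it can be evaluated in polynomial time, and its target distribution can be sampled in expected polynomial time.
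2. Every $k$-WL policy with at most $c_kn$ bits of memory has total variation distance at least $1-2^{-c_kn}$ from this target.

The reward places a word of small graphs along a path and imposes one algebraic condition on the word. The alphabet is closed under taking rooted connected subgraphs. Unfinished parts therefore have no spare states in which the policy could store what it cannot see.

## 6. Illustrative Example

For message passing, the obstruction already appears in carbon skeletons with 14 atoms. In this section only, let $X$ and $Y$ be the following graphs. Both have a root adjacent to $a_1,a_2$, with $a_1$ adjacent to $b_1,b_2$ and $a_2$ adjacent to $b_3,b_4$. The graph $X$ (norbornane) also has the edges $b_1b_3,b_2b_4$. The graph $Y$ (dicyclopropylmethane) instead has $b_1b_2,b_3b_4$. They are 1-WL-equivalent with labeled roots, which is all that Lemma 4.4 uses.

Write $UV$ for two rooted graphs joined by an edge between their roots. When both have seven nodes, this edge is the unique bridge with seven nodes on each side.

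Suppose that a 1-WL policy samples a positive 1-WL-invariant reward exactly. Then $\bar p$ is positive and constant on each 1-WL class. The parents of $XX$ are the graphs $UX$, where $U$ is connected and arises from $X$ by deleting an edge. The actions that take $UX$ to $XX$ also take $UY$ to $XY$, with the same probabilities. Likewise, each parent $U'Y$ of $YY$ gives a parent $U'X$ of $XY$. These parents of $XY$ are pairwise non-isomorphic, so
$$\bar p(XY)\ \ge\ \bar p(XX)+\bar p(YY).$$
The three graphs are 1-WL-equivalent, so all three terms are equal and positive. This is a contradiction.

## 7. Discussion and Conclusion

A correct objective and a GNN policy do not together give an unbiased graph sampler. Our results are consistent with the theorems of Kim et al. (2025), which describe what happens when balance is attained. We show that attaining it requires linear WL order. Exact samplers of practical size must therefore leave our model, for example by using node identifiers or per-node creation times.

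The results have limits. Theorem 5.1 uses the standard design in which every intermediate graph can be output, and it does not cover policies with memory. It bounds the worst ratio of probabilities, and the graphs involved may have little total mass. Theorem 5.5 avoids these limits, but only for a specially constructed reward. We have not determined the optimal bias. For fixed $k\ge4$ and constant reward, Theorem 5.1 and Proposition 5.4 place it between $\exp(\Omega(\sqrt n))$ and $n!$.

## References

Abboud, R., Ceylan, İ. İ., Grohe, M., and Lukasiewicz, T. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

Babai, L. Graph isomorphism in quasipolynomial time. *STOC*, 2016.

Bengio, E., Jain, M., Korablyov, M., Precup, D., and Bengio, Y. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.

Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

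Chen, X., Han, X., Hu, J., Ruiz, F., and Liu, L. Order matters: Probabilistic modeling of node sequence for graph generation. *ICML*, 2021.

da Silva, T., Whitammer, E. S., and Lahlou, S. Path-dependent discrete amortized inference. *ICML*, 2026. arXiv:2608.08644.

Grohe, M. The logic of graph neural networks. *LICS*, 2021.

Hella, L. Logical hierarchies in PTIME. *Information and Computation*, 129:1–19, 1996.

Immerman, N. and Lander, E. Describing graphs: A first-order approach to graph canonization. In *Complexity Theory Retrospective*, 1990.

Kim, H., Lee, S., and Oh, M. Symmetry-aware GFlowNets. *ICML*, 2025. arXiv:2506.02685.

Kollár, J., Rónyai, L., and Szabó, T. Norm-graphs and bipartite Turán numbers. *Combinatorica*, 16:399–406, 1996.

Kővári, T., Sós, V. T., and Turán, P. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50–57, 1954.

Ma, G., Bengio, E., Bengio, Y., and Zhang, D. Baking symmetry into GFlowNets. arXiv preprint, 2024.

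Malkin, N., Jain, M., Bengio, E., Sun, C., and Bengio, Y. Trajectory balance: Improved credit assignment in GFlowNets. *NeurIPS*, 2022.

Morris, C., et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

Raz, R. and Yehudayoff, A. Multilinear formulas, maximal-partition discrepancy and mixed-sources extractors. *Journal of Computer and System Sciences*, 77:167–190, 2011.

Shoup, V. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54:435–447, 1990.

Silva, T., et al. When do GFlowNets learn the right distribution? *ICLR*, 2025.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

You, J., Liu, B., Ying, R., Pande, V., and Leskovec, J. Graph convolutional policy network for goal-directed molecular graph generation. *NeurIPS*, 2018.

## A. Proofs

### A.1. Proof of Lemma 4.3

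The construction of Cai et al. (1992) starts from a connected cubic graph. Each node becomes a gadget with three pairs of end nodes and four middle nodes. The middle nodes are the even-weight vectors in $\{0,1\}^3$, and each is adjacent to the end nodes selected by its coordinates. Each original edge becomes two *links*, which match the corresponding pairs. Call the result $X_0$, and obtain $Y_0$ by crossing one pair of links.

Both graphs are connected and cubic. Cai et al. prove that, for a suitable base graph with $O(k)$ nodes, they are equivalent in counting logic with $k+2$ variables. Their graphs are colored, and forgetting the colors preserves equivalence.

We check that the uncolored graphs are not isomorphic. A gadget is a subdivided $K_4$, so all its edges lie on 6-cycles. A cycle with at least three links has length at least 9. A cycle with exactly two links has length at least 10, since paired end nodes are at distance four within their gadget. No cycle has exactly one link. Thus gadgets and links are determined by the uncolored graph.

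Choose one middle node in each gadget, and count the links both of whose ends are adjacent to chosen nodes. Changing one choice switches two pairs, so it preserves the parity of this count. Crossing a pair of links changes the parity. Hence $X_0\not\cong Y_0$.

Play one round of the game with $k+2$ pairs, placing a pair on $x\in X_0$ and $y\in Y_0$. Duplicator wins with the other $k+1$ pairs while this one stays in place. Attach a new root to $x$ and to $y$ to obtain $X$ and $Y$. The root is the only leaf, so every automorphism or isomorphism respects it. ∎

### A.2. Proof of Lemma 4.4

Duplicator uses the identity outside the exchanged pieces. In each exchanged piece she follows her winning strategy for the rooted pair, taking account only of pebbles in that piece. These bijections fix the roots, so they combine into one bijection. No edge leaves a piece from a non-root node. The pebbled nodes therefore always form a partial isomorphism. ∎

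### A.3. Proof of Lemma 4.5

Let $K$ be the largest ratio of $P$ between equivalent graphs in the stated family. Equivalent graphs have the same positive stopping probability, so $K$ also bounds their ratio of $\bar p$.

Write $H^e$ for the first graph of an ending $e$ in the cut, and $\pi(e)$ for its weight. Splitting each chain in (1) at the cut gives
$$\nu(G)=\sum_e\nu(H^e)\,\pi(e).\tag{3}$$

Fix $w\in W$. If $w\in W(H^e)$, replace the pieces in $w$ throughout $e$. This produces an ending of $G_w$. No action in $e$ involves a non-root node of these pieces, since they are already intact. By Lemma 4.4, the new ending has weight $\pi(e)$.

No member of a cut is a final segment of another, and the same is true of their images. The images therefore belong to disjoint sets of chains, and
$$\nu(G_w)\ \ge\sum_{e:\ w\in W(H^e)}\nu(H^e_w)\,\pi(e).\tag{4}$$

Next fix $H=H^e$ and $w\in W(H)$. Let $\mathrm{Stab}(w)$ be the stabilizer of $w$ in $\mathrm{Aut}(H)$. Restrict its elements to the graph obtained by deleting the non-root nodes of the pieces in $w$. The kernel of this restriction has order $|\mathrm{Aut}(X)|^r$. Each element of the image permutes the $r$ roots and extends to $H_w$ in $|\mathrm{Aut}(Y)|^r$ ways. By the orbit–stabilizer theorem,
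$$|\mathrm{Aut}(H_w)|\ \ge\ \rho\,|\mathrm{Stab}(w)|=\rho\,\frac{|\mathrm{Aut}(H)|}{|\mathrm{Orb}(w)|}.$$
The sum of $1/|\mathrm{Orb}(w)|$ over $W(H)$ is the number of orbits. Also $H_w\equiv_kH$, so $\bar p(H_w)\ge\bar p(H)/K$. Hence
$$\sum_{w\in W(H)}\nu(H_w)\ \ge\ \frac{\rho L}{K}\,\nu(H).\tag{5}$$

Let $G'$ be any one of the isomorphic graphs $G_w$. Sum (4) over $W$, and use hypothesis 1, then (5), then (3):
$$\rho\,|\mathrm{Aut}(G)|\,\bar p(G')=\sum_{w\in W}\nu(G_w)\ \ge\ \frac{\rho L}{K}\,\nu(G).$$
Thus $\bar p(G')\ge(L/K)\,\bar p(G)$. Since $G'\equiv_kG$, we also have $\bar p(G')\le K\,\bar p(G)$. Therefore $K^2\ge L$. ∎

### A.4. Proof of Theorem 5.1

Let $m=\lfloor\sqrt{n/s}\rfloor$, and take $C$ large enough that $m\ge9$. The graph $G$ has hubs $1,\dots,m$. For each pair $\{i,j\}$ it has a copy of $X$ whose root is joined to $i$ and $j$. It has $m+s\binom m2\le n$ nodes.

The *cell* of $\{i,j\}$ consists of the edges of its piece and these two joining edges. The cells partition the edges of $G$. Let $W$ be the set of Hamilton cycles on $\{1,\dots,m\}$, each regarded as a set of $m$ pieces.

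**Hypothesis 1.** Put $M=\binom m2$, $a_X=|\mathrm{Aut}(X)|$ and $a_Y=|\mathrm{Aut}(Y)|$. The hubs are exactly the nodes of degree greater than four. An automorphism therefore permutes the hubs, and it moves the pieces with their pairs. Since $X\not\cong Y$, an automorphism of $G_w$ must preserve the cycle $w$. Hence
$$|\mathrm{Aut}(G)|=m!\,a_X^M,\qquad|\mathrm{Aut}(G_w)|=2m\,a_X^{M-m}a_Y^m .$$
There are $m!/(2m)$ cycles and the graphs $G_w$ are isomorphic. This gives hypothesis 1.

**The cut.** Call a pair *unfinished* in a subgraph $H$ if $H$ lacks an edge of its cell, and *finished* otherwise. Let $T(H)$ be the set of hubs that belong to an unfinished pair. Along a chain, $T$ shrinks from the set of all hubs to the empty set. It loses at most two hubs per step, since each step adds one edge.

Put $t=\lfloor m/3\rfloor-1$. Cut each chain at its last graph $H$ with $|T(H)|\ge t$. For this graph, $h:=|T(H)|$ satisfies $t\le h\le t+1\le m/3$.

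**Hypothesis 2.** Each hub lies in at most $h-1$ unfinished pairs. It is therefore present in $H$, with degree at least $m-h>4$. So $\mathrm{Aut}(H)$ permutes the hubs.

Since $H$ is connected, the intact pieces are exactly the components of $H$ minus the hubs that have as many edges as $X$. Hence $\mathrm{Aut}(H)$ permutes them, root to root. A pair is finished exactly when an intact piece is adjacent to both its hubs. Thus $\mathrm{Aut}(H)$ preserves the finished pairs, moves their pieces with them, and preserves $T(H)$.

An intact piece may lack one of its joining edges. We therefore use the subfamily $W'(H)\subseteq W(H)$ of cycles that have no edge inside $T(H)$. These cycles use only finished pairs, so $W'(H)$ is preserved by $\mathrm{Aut}(H)$. The proof of Lemma 4.5 applies with $W'(H)$ in place of $W(H)$, because this only discards nonnegative terms from (4).

Given $w\in W'(H)$, walk around the cycle and record a 1 at each hub of $T(H)$ and a 0 elsewhere. Up to rotation and reflection, this string is constant on each $\mathrm{Aut}(H)$-orbit. Every concatenation of $h$ blocks $10$ and $m-2h$ blocks $0$ occurs. The number of orbits is therefore at least
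$$\frac1{2m}\binom{m-h}{h}\ \ge\ \frac1{2m}\binom{2h}{h}\ \ge\ \frac{2^t}{2m}.$$

It follows that $K_k(P)^2\ge2^{\lfloor m/3\rfloor}/(4m)$. Since $s=O(k)$, the theorem holds for a large enough $C$ and a small enough $c$. ∎

### A.5. Proof of Corollary 5.2

The bound on the bias follows from (2) and Theorem 5.1. Suppose that the loss is at most $\varepsilon^2$ on every chain. Summing over the chains of $G$ and using (1) gives
$$e^{-\varepsilon}R(G)\le Z\,P(G)\le e^{\varepsilon}R(G).$$
The bias is then at most $e^{2\varepsilon}$, so $\varepsilon\ge\frac c4\sqrt{n/k}$.

For the last assertion, $K_k(R)$ is bounded by a constant for every $k$. Exact sampling therefore forces $k=\Omega(n)$. Conversely, $\equiv_n$ is isomorphism on graphs in $\mathcal G_n$ with distinguished tuples. Every equivariant policy is thus an $n$-WL policy. The construction (6) below, applied to the reward $|\mathrm{Aut}|\cdot R$, gives an exact one. ∎

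### A.6. Proof of Theorem 5.3

Join the roots of $m$ copies of $X$ in a cycle to form $G$. Its maximum degree is four. Let $W$ consist of the $m$ sets containing a single piece.

In $G$ and in each $G_w$, the roots are exactly the nodes that lie on the larger side of every bridge. Automorphisms therefore preserve the cycle of roots. Hence $|\mathrm{Aut}(G)|=2m\,a_X^m$ and $|\mathrm{Aut}(G_w)|=2a_X^{m-1}a_Y$, which gives hypothesis 1.

Use the cut formed by all endings of one step. Since $G$ has no leaves, each first graph is $H=G-e$ for an edge $e$ that is not a bridge.

If $e$ lies in a piece, the roots are recognized as before. Automorphisms preserve their cycle and fix the root of the piece with fewer edges. If $e$ lies on the cycle of roots, the roots are exactly the nodes of $H$ on no cycle, and they form a path.

In both cases $\mathrm{Aut}(H)$ permutes at least $m-1$ intact pieces, with orbits of size at most two. Lemma 4.5 applies with $L=(m-1)/2$. ∎

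### A.7. Proof of Proposition 5.4

Let $d(G)$ be the number of leaves plus the number of non-bridge edges. This is the number of possible last steps of a chain of $G$. Write $G+a$ for the result of an action $a\ne\texttt{Stop}$. Define, from larger graphs downward,
$$F(G)=R(G)+\sum_a\frac{F(G+a)}{d(G+a)},\qquad p(a\mid G)=\frac{F(G+a)}{d(G+a)\,F(G)},\qquad p(\texttt{Stop}\mid G)=\frac{R(G)}{F(G)}.\tag{6}$$
Along a chain the factors $F$ telescope. The products of the factors $1/d$ sum to one over the chains of $G$, because they are the probabilities of the uniform backward policy. By (1), $P(G)\propto R(G)/|\mathrm{Aut}(G)|$. So far, $R$ can be any positive reward.

Call the components of $G$ minus its bridges *blocks*. They form a tree whose edges are the bridges. Label each block with its numbers of nodes and edges. The labeled tree determines $d(G)$ and, under our hypothesis, $R(G)$.

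The action $\texttt{AddNode}$ attaches a singleton to one block. The action $\texttt{AddEdge}$ merges the blocks on a tree path and adds an edge. The labeled tree determines how many actions act on each block or pair of blocks. By induction, it determines $F(G)$. Thus $p(a\mid G)$ depends only on the type of $a$ and on the labeled tree with the blocks of its arguments marked.

It remains to describe this marked tree with five variables. Two nodes lie in one block exactly when, for every edge $zz'$, some path between them avoids $zz'$. This needs the variables $z,z'$ and three more for reachability within $n$ steps.

With this relation, the label of a block and each round of color refinement on the tree can be expressed with two variables, in addition to those holding the arguments of $a$. To do so, one counts the nodes of a block that have each possible number of neighbors inside it, or in outside blocks of a given color. Color refinement identifies labeled trees (Immerman and Lander, 1990). Hence (6) is a 4-WL policy. ∎

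### A.8. Proof of Theorem 5.5

Constants in this section may depend on $k$. The proof decomposes the output distribution into products over adversarially chosen partitions of the coordinates, in the spirit of Raz and Yehudayoff (2011).

**The reward.** Let $\Sigma$ contain the isomorphism types of the connected subgraphs of $X$ and $Y$ that contain the root, regarded as rooted graphs. Add paths rooted at an end, in order of length, until $|\Sigma|=2^\ell$ for an integer $\ell$. Then $\Sigma$ is closed under rooted connected subgraphs. Neither $X$ nor $Y$ is a proper subgraph of a member of $\Sigma$.

For $w\in\Sigma^N$, let $G(w)$ be a path on nodes $1,\dots,N$ with the root of $w_i$ identified with node $i$. Put
$$\gamma=\ell-\log_2(2^\ell-1)>0,$$
and fix an integer $h\ge4\ell/\gamma$. Choose a multiple $N=\Theta(n)$ of $h$ such that every $G(w)$ has at most $n$ nodes. Put $Q=2^{\ell N/h}\le2^{\gamma N/4}$.

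Identify $\Sigma$ with $\mathbb F_2^\ell$, and identify $\Sigma^N$ linearly with the field $\mathbb F_{Q^h}$. Let
$$A=\{w: w^{(Q^h-1)/(Q-1)}=1\},\qquad |A|=\frac{Q^h-1}{Q-1}\ge\frac{2^{\ell N}}Q .$$
This is the set of elements of norm one over $\mathbb F_Q$. Let $R_n$ be the indicator of the graphs isomorphic to $G(w)$ for some $w\in A$. Let $\mu$ be the uniform distribution on these isomorphism classes.

A *frame* of a graph tags $N$ of its nodes with $1,\dots,N$ so that it becomes isomorphic to some tagged $G(w)$. The tagged path consists of bridges, so its ends determine it. A graph therefore has at most $n^2$ frames, and $\mu(G)\le n^2/|A|$.

To evaluate $R_n$, enumerate the frames. The field can be constructed in polynomial time (Shoup, 1990). To sample $\mu$, raise a uniform nonzero field element to the power $Q-1$, obtaining a uniform $w\in A$. Accept it with probability $1/|\{w'\in A:G(w')\cong G(w)\}|$, which is at least $n^{-2}$. This proves part 1.

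**Product measures give little mass to $A$.** Kollár et al. (1996) proved that, for distinct $x_1,\dots,x_h\in\mathbb F_{Q^h}$, at most $h!$ elements $y$ satisfy $x_i+y\in A$ for all $i$.

Put $\theta=2^{-\gamma N/4}$. Let $f,g$ be nonnegative functions on the field, each with sum at most one and values at most $\theta$. The convexity argument of Kővári et al. (1954) gives
$$\Big(\sum_{x+y\in A}f(x)g(y)\Big)^h\le\sum_{x_1,\dots,x_h}\ \prod_if(x_i)\sum_{y:\ x_i+y\in A\ \forall i}g(y)\ \le\ (h^2+h!)\,\theta.\tag{7}$$
Tuples with a repeated entry contribute at most $h^2\theta$. The other tuples contribute at most $h!\,\theta$.

**Configurations.** Fix a policy with $b$ bits of memory. Let $\omega(w)$ be the expected number of frames of its output that spell $w$. Then
$$P(G(w))\le\omega(w),\qquad\sum_w\omega(w)\le n^2 .$$
A frame of the output also tags every earlier graph in the run. A *configuration* consists of a register value and the tagged isomorphism type of a connected subgraph of some $G(w)$. There are $O(1)$ types with no tagged node. Every other type is an interval of positions with a letter of $\Sigma$ at each position.

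Give a transition between configurations the total probability of the moves that realize it, where a new node may be given any tag or none. Give each one-node configuration the initial probability of its register value. These weights are well defined by equivariance. Expanding the products shows that $\omega(w)$ is the total weight of the paths of configurations that stop at $w$. A path has $O(N)$ steps, and a configuration has at most $D=O(N2^b)$ successors.

Call a position *hidden* if its letter is $X$ or $Y$. The *view* $v$ of a configuration replaces both letters by one symbol and keeps everything else. A configuration is thus a pair $(v,x)$, where $x$ lists the hidden letters. The number of views is at most
$$V=O\big(N^2\,2^b\,(2^\ell-1)^N\big).$$

By the maximality of $X$ and $Y$ in $\Sigma$, no transition changes a hidden letter or acts on a non-root node of its piece. By Lemma 4.4, exchanging letters that are already hidden changes neither transition weights nor stopping weights.

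Let $\alpha_v(x)$ be the total weight of the paths from the start to $(v,x)$. Let $\beta_v(y)$ be the total weight of the continuations from $(v,x)$ whose final word is $y$ on the positions that are not hidden in $v$. By the previous paragraph, $\beta_v(y)$ does not depend on $x$.

Write $\alpha_v=\sum_x\alpha_v(x)$ and $\beta_v=\sum_y\beta_v(y)$. Counting each complete path once for each of its configurations gives
$$\sum_v\alpha_v\beta_v=O(n^3).\tag{8}$$

**Heavy and light choices.** Call $(v,x)$ *heavy* if $\alpha_v(x)>\theta\alpha_v$. Call $y$ *heavy for $v$* if $\beta_v(y)>\theta\beta_v$. Call all other choices *light*. Each view has at most $1/\theta$ heavy choices of either kind.

Let $B\subseteq\Sigma^N$ contain two kinds of words:

- the full words of heavy configurations;
- the words $(x,y)$ for which $(v,x)$ is a successor of a heavy configuration and $y$ is heavy for $v$.

Then $|B|\le V/\theta+VD/\theta^2$. Consequently,
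$$\frac{n^2|B|}{|A|}\le n^{O(1)}\,4^b\,2^{-\gamma N}\,\theta^{-2}\,Q\le n^{O(1)}\,4^b\,2^{-\gamma N/4}.\tag{9}$$

Consider a path of positive weight whose final word lies outside $B$. Its first configuration has no hidden letters and is heavy. Its last configuration is light. At its first light configuration $(v,x)$, the remaining part $y$ of the final word must be light for $v$.

Pad $x$ and $y$ with zeros, so that the final word is $x+y$. For each view with $\alpha_v\beta_v>0$, apply (7) to the light parts of $\alpha_v(\cdot)/\alpha_v$ and $\beta_v(\cdot)/\beta_v$. Summing and using (8) gives
$$\sum_{w\in A\setminus B}\omega(w)=O\big(n^3\theta^{1/h}\big).\tag{10}$$

Every graph in the support of $\mu$ has a word in $B$ or a word in $A\setminus B$. Bound $\min(P,\mu)$ by $\mu$ in the first case and by $\omega$ in the second. For $b\le\gamma N/16$, (9) and (10) give
$$1-d_{\rm TV}(P,\mu)=\sum_{[G]}\min\big(P(G),\mu(G)\big)\le n^{O(1)}\big(2^{-\gamma N/8}+2^{-\gamma N/(4h)}\big).$$
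Since $N=\Theta(n)$, part 2 follows for a sufficiently small $c_k$ and all large $n$. ∎
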